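# Minimax Regret of Locally Private Multi-Agent Reinforcement Learning in Dimension, Horizon and Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally differentially private (LDP) learning of an episodic linear mixture MDP by $n$ cooperating agents, with feature dimension $nd$, horizon $H$ and $K$ episodes. Trivedi and Hemachandra bound the regret by $\widetilde O((nd)^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$. We show that for $\epsilon\le1$ and adversarial initial states, the minimax regret under pure $\epsilon$-LDP is $\widetilde\Theta(\min\{HK,(nd)^{3/2}H^2\sqrt K/\epsilon\})$. The upper and lower bounds match in all parameters simultaneously, with no burn-in condition. We also determine the minimax regret for every $\epsilon>1$ and for $(0,\delta)$ privacy. One algorithm, used with two bounded mechanisms, attains all of these rates.

**Keywords** Local differential privacy · Multi-agent reinforcement learning · Linear mixture MDP · Minimax regret · Bounded noise

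## 1 Introduction

In multi-agent reinforcement learning (MARL), an episode often records the behaviour of a single user. Local differential privacy requires this record to be randomized before a server sees it. Trivedi and Hemachandra, building on Liao et al. (2021), proposed the MA-LDP algorithm for this setting. With $T=KH$, their main bound (Theorems 2 and 4 there) is $\widetilde O((nd)^{5/4}H^{7/4}T^{3/4}/\sqrt\epsilon)$. They leave open a better rate and a matching lower bound.

We consider two questions. 1) What is the optimal regret, jointly in the dimension, the horizon and the number of episodes? 2) How does it vary with $(\epsilon,\delta)$? Put
$$\rho=\min\{\epsilon,\epsilon^2\},\qquad \kappa=\min\Big\{1,\ \delta+\frac{\rho}{ndH}\Big\},\qquad \mathcal R(t)=\min\Big\{HK,\ ndH^{3/2}\sqrt{K/t}\Big\},\tag{1}$$
with $\mathcal R(0)=HK$. Our contributions are the following.

(a) We give an algorithm that works with any unbiased, bounded mechanism. With the mechanisms of Section 5, its regret is $\widetilde O(\mathcal R(\kappa))$ for every $(\epsilon,\delta)$, provided the reward features have dimension $O(nd)$.

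(b) We prove a matching lower bound for every $\epsilon$ and every $\delta\le1/(100K)$ (Section 6).

(c) We prove a second lower bound, valid for all $(\epsilon,\delta)$ and a fixed initial state. It matches (a) when $\delta\ge\rho/H$, which includes $(0,\delta)$ privacy (Section 6).

(d) It follows that, in these ranges, privacy reduces the number of useful episodes from $K$ to $\kappa K$. For the remaining values of $\delta$ our bounds differ by at most $\sqrt{nd}$, up to logarithms (Section 7).

## 2 LDP for Cooperative MARL

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants.

### 2.1 Episodic MARL

The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_{i=1}^n\mathcal A^i$ are finite. At stage $h$ all agents see the state, and only agent $i$ sees its reward $r_h^i(s,a)\in[0,1]$. The values $V_h^\pi$ and $V_h^\star$ refer to the average reward $\bar r_h=\frac1n\sum_ir_h^i$.

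**Assumption 1 (Transitions).** We have $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$, where $\phi$ is known, $\theta_h^\star\in\mathbb R^{nd}$ and $\|\theta_h^\star\|\le\sqrt{nd}$. For every $V:\mathcal S\to[0,H]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $H$.

**Assumption 2 (Rewards).** We have $\bar r_h(s,a)=\langle\psi_h(s,a),w_h^\star\rangle$, where $\psi_h(s,a)\in\mathbb R^p$ is known, $\|\psi_h\|\le1$ and $\|w_h^\star\|\le\sqrt p$.

Assumption 1 is that of Trivedi and Hemachandra. Assumption 2 makes their linear reward model exact, as is needed to identify its optimal value with $V^\star$. Known rewards are covered by $p=1$ and $\psi_h=\bar r_h$. We write $D=nd+p$ and $\vartheta_h^\star=(\theta_h^\star,w_h^\star)\in\mathbb R^D$.

### 2.2 LDP for MARL

In episode $k$, the server uses earlier messages to publish a policy $\pi_k$ and a channel $\mathcal M_k$. As in Liao et al. (2021), an adversary picks the initial state $s_{k,1}$. Its choice may depend on the MDP and on the past. The agents follow $\pi_k$, and the server receives $Z_k\sim\mathcal M_k(\cdot|X_k)$. Here the record $X_k$ contains all states, actions and rewards of the episode.

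**Definition 1.** The protocol is $(\epsilon,\delta)$-LDP if every published channel satisfies $\mathcal M_k(E|X)\le e^\epsilon\mathcal M_k(E|X')+\delta$ for all records $X,X'$ and all events $E$.

The budget thus covers the whole episode and the messages of all agents together. The regret is
$$R_K=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_{k,1}).$$

## 3 The Preconditioned MA-LDP Algorithm

A report is an array $v=(v_1,\dots,v_H)$ of $D\times(D+1)$ matrices with $\|v\|_F^2:=\sum_h\|v_h\|_F^2\le1$. A mechanism maps it to a random array $\tilde v$ of the same shape.

**Definition 2.** A mechanism has *noise level* $\nu\ge1$ if, for every report $v$:

- (M1) $\mathbb E\tilde v=v$;
- (M2) $\mathbb E\sum_h\|\tilde v_h\|^2\le\nu$;
- (M3) every row of every $\tilde v_h$ has norm at most $\sqrt D\,\nu$.

The algorithm departs from MA-LDP in three ways. The server keeps a preconditioner $U$, updated multiplicatively, in place of a noisy Gram matrix. The whole episode is privatized as one vector, which is cut off so that its norm before scaling is $\widetilde O(H)$. Finally, one random agent reports, so the budget is not divided among the agents.

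**Algorithm 1.** Take a mechanism of noise level $\nu$ and $\alpha\in(0,1)$. Set
$$L=\log(8DHK/\alpha),\qquad \ell=\lceil\log_2(2K)\rceil,\qquad \Lambda=10H\sqrt\ell .$$
Start from $U_{1,h}=\mathbf I$, $\vartheta_{1,h}=0$ and $\beta_{1,h}=10D\nu L$. In episode $k$, do the following. The index $k$ is omitted in steps 1–3.

1. *Planning.* The server broadcasts $(U_h,\vartheta_h,\beta_h)_h$. Each agent sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$x_h(s,a)=\big(\phi_{V_{h+1}}(s,a),\psi_h(s,a)\big),$$
$$Q_h=\operatorname{clip}_{[0,H-h+1]}\big(\langle x_h,\vartheta_h\rangle+\beta_h\|U_h^{-\top}x_h\|\big),\qquad V_h=\max_aQ_h(\cdot,a).$$

2. *Acting.* Each agent plays its component of $a_h=\arg\max_aQ_h(s_h,a)$, using a common tie-breaking rule. From here on, $x_h$ means $x_h(s_h,a_h)$. Put
$$u_h=U_h^{-\top}x_h,\qquad b_h=\min\{H,\beta_h\|u_h\|\},\qquad \Delta_h=V_{h+1}(s_{h+1})-V_h(s_h).$$
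Let $\tau$ be the first $h$ with $\sum_{j\le h}b_j\ge H$ or $\sum_{j\le h}\Delta_j^2\ge23H^2\ell$. If there is none, let $\tau=H$.

3. *Reporting.* After the episode, an agent $i$ is drawn uniformly. It computes $\omega_h=b_h/(\beta_h\|u_h\|)$ and
$$\eta_h=r_h^i(s_h,a_h)+V_{h+1}(s_{h+1})-\langle x_h,\vartheta_h\rangle,\qquad v_h=\mathbb 1\{h\le\tau\}\,\frac{\omega_h}{\Lambda}\,\frac{u_h}{\|u_h\|}\,\big(\beta_hu_h^\top,\ \eta_h\big),$$
with $\omega_h=0$ and $v_h=0$ if $u_h=0$. It divides $v$ by $\max\{1,\|v\|_F\}$, applies the mechanism, and sends $\tilde v$.

4. *Updating.* The server splits $\tilde v_{k,h}=(M_{k,h},m_{k,h})$, where $m_{k,h}$ is the last column. It sets
$$U_{k+1,h}=\Big(\mathbf I+\frac{M_{k,h}}{\beta_{k,h}}\Big)U_{k,h},\qquad \vartheta_{k+1,h}=\vartheta_{k,h}+U_{k+1,h}^{-1}m_{k,h},\qquad \beta_{k+1,h}^2=\beta_{k,h}^2+36L\|\tilde v_{k,h}\|^2 .$$

By (M3),
$$\|\tilde v_{k,h}\|\le D\nu\le\beta_{k,h}/(10L),\tag{2}$$
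so $U_{k,h}$ is always invertible. The input of the mechanism always has norm at most one, so the protocol inherits the privacy of the mechanism. Apart from planning, which has the same form as in MA-LDP, the server's update takes $O(HD^3)$ operations.

## 4 Preliminary Results

Let $\mathcal F_k$ contain everything up to and including the choice of $s_{k,1}$. Define
$$z_{k,h}=U_{k,h}(\vartheta_{k,h}-\vartheta_h^\star),\qquad \zeta_{k,h}=(z_{k,h}/\beta_{k,h},\,1)\in\mathbb R^{D+1},\qquad \bar M_{k,h}=\mathbb E[M_{k,h}|\mathcal F_k].$$
Step 4 gives the exact identity
$$z_{k+1,h}=z_{k,h}+\tilde v_{k,h}\,\zeta_{k,h}.\tag{3}$$
Let $\mathcal E_k\in\mathcal F_k$ be the event that $\|z_{j,h}\|\le\beta_{j,h}$ for all $j\le k$ and all $h$.

**Lemma 1.** On $\mathcal E_k$ the following hold.

(a) The array in step 3 satisfies $\|v\|_F\le1$ before the division.

(b) $\mathbb E[\tilde v_{k,h}\zeta_{k,h}|\mathcal F_k]=0$ for every $h$.

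(c) $(V_1^\star-V_1^{\pi_k})(s_{k,1})\le3\Lambda\sum_h\operatorname{tr}\bar M_{k,h}+H/K$.

**Lemma 2.** The event $\mathcal E_K$ has probability at least $1-\alpha/4$.

**Lemma 3.** With probability at least $1-\alpha/2$, we have $\sum_k\operatorname{tr}\bar M_{k,h}\le8DL\,\beta_{K+1,h}$ for every $h$.

**Lemma 4.** If $K\ge LHD^2\nu$, then $\sum_h\beta_{K+1,h}\le29\sqrt{LH\nu K}$ with probability at least $1-\alpha/4$.

The proofs are in Appendices A–C. Together they give a bound common to all mechanisms.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies, with probability at least $1-\alpha$,
$$R_K\le10^4L^2\,DH^{3/2}\sqrt{\nu K}.$$

*Proof.* If $K<LHD^2\nu$, the claim follows from $R_K\le HK$. Otherwise, Lemmas 1–4 give
$$R_K\le3\Lambda\cdot8DL\cdot29\sqrt{LH\nu K}+H.$$
It remains to use $\Lambda\le10H\sqrt{2L}$. ∎

## 5 Sign and Sampling Mechanisms (Bounded Support)

### 5.1 Sign Mechanism

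Let $\epsilon>0$, $q=\lceil\epsilon\rceil$ and $t=\tanh(\epsilon/(2q))$. For an array $g$ of signs with the same shape as $v$, put
$$f_v(g)=e^{-1/2}\operatorname{Im}\prod_l(1+\mathrm i\,v_lg_l),$$
where $l$ runs over all entries. Then $|f_v|\le e^{-1/2}e^{\|v\|_F^2/2}\le1$.

Independently for $j=1,\dots,q$, draw a uniform sign array $g^j$, and then a sign $B_j$ with conditional mean $tf_v(g^j)$. The output is
$$\tilde v=\frac{\sqrt e}{qt}\sum_{j=1}^qB_jg^j .$$

**Theorem 2.** The sign mechanism is $(\epsilon,0)$-LDP. It has noise level $\nu=C_0(1+DH/\rho)$ for an absolute constant $C_0$.

The proof is in Appendix D. Theorem 1 now gives the regret.

**Theorem 3.** With the sign mechanism, with probability at least $1-\alpha$,
$$R_K\le CL^2\Big(DH^{3/2}\sqrt K+D^{3/2}H^2\sqrt{K/\min\{\epsilon,\epsilon^2\}}\Big).$$

### 5.2 Sampling Mechanism

Let $\delta\in(0,1]$. The mechanism outputs $v/\delta$ with probability $\delta$, and $0$ otherwise.

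**Theorem 4.** The sampling mechanism is $(0,\delta)$-LDP. With it, $R_K\le10^4L^2DH^{3/2}\sqrt{K/\delta}$ with probability at least $1-\alpha$.

*Proof.* Any two output laws share mass $1-\delta$ at $0$. Conditions (M1)–(M3) hold with $\nu=1/\delta$, so Theorem 1 applies. ∎

This mechanism discloses the report with probability $\delta$. We include it because it attains the optimal rate for $(0,\delta)$ privacy.

## 6 Lower Bounds

Let $nd\ge2$ and $H\ge2$. Each theorem below concerns an explicit family of MDPs with common features and known rewards, satisfying Assumptions 1 and 2. The protocol may know the family and may use randomized, history-dependent policies.

**Theorem 5 (Fixed initial state).** Let $\kappa_0=\min\{1,\delta+\rho/H\}$. Every $(\epsilon,\delta)$-LDP protocol has $\mathbb ER_K\ge c\,\mathcal R(\kappa_0)$ on some MDP of the family, with the same initial state in every episode.

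**Theorem 6 (Adversarial initial states).** Let $\delta\le1/(100K)$. For every $(\epsilon,\delta)$-LDP protocol, there are an MDP of the family and an adversary such that
$$\mathbb ER_K\ge c\,\mathcal R\big(\kappa\log(ndHK)\big).$$
The adversary observes only the MDP and what the server has published or received.

Both proofs are in Appendix E. The MDP hides a vector $\sigma$ of $\Theta(ndH)$ signs. The initial state is a menu of sign vectors, and the value of a menu entry grows with its correlation with $\sigma$.

For Theorem 6, we first show that uniformly random menus leave the posterior of $\sigma$ close to uniform. A transportation inequality then supplies a vector that is highly correlated with $\sigma$ and yet exactly uniform from the server's point of view. The adversary hides this vector in the menu, and a private channel almost never detects the change.

## 7 Comparison of Regret for Different Privacy Levels

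Let $\mathfrak R$ be the minimax expected regret of $(\epsilon,\delta)$-LDP protocols. The worst case is taken over all instances satisfying Assumptions 1 and 2 and all adversaries.

**Theorem 7 (Minimax regret).** Let $nd\ge2$, $H\ge2$, $K\ge1$ and $1\le p\le nd$. If $\delta\le1/(100K)$ or $\delta\ge\rho/H$, then
$$\frac{c\,\mathcal R(\kappa)}{\sqrt{\log(ndHK)}}\ \le\ \mathfrak R\ \le\ C\log^2(ndHK)\,\mathcal R(\kappa).$$
The upper bound holds for all $(\epsilon,\delta)$, and so does the lower bound $\mathfrak R\ge c\,\mathcal R(\kappa)/\sqrt{nd}$.

*Proof.* The upper bound is trivial if $\kappa=0$. Otherwise, since $D\le2nd$, one of the two mechanisms has $\nu\le C/\kappa$. Apply Theorem 1 with $\alpha=1/(2K)$ and use $R_K\le HK$.

For $\delta\le1/(100K)$, the lower bound is Theorem 6. For $\delta\ge\rho/H$ we have $\kappa_0\le2\kappa$, and Theorem 5 applies. The last claim follows from Theorem 5 and $\kappa_0\le nd\,\kappa$. ∎

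| Privacy | Mechanism | Minimax regret |
|---|---|---|
| $0<\epsilon\le1$, $\delta\le1/(100K)$ | Sign | $(nd)^{3/2}H^2\sqrt K/\epsilon$ |
| $1\le\epsilon\le ndH$, $\delta\le1/(100K)$ | Sign | $(nd)^{3/2}H^2\sqrt{K/\epsilon}$ |
| $\epsilon\ge ndH$ | Sign | $ndH^{3/2}\sqrt K$ |
| $\delta\ge\rho/H$, including $\epsilon=0$ | Sampling | $ndH^{3/2}\sqrt{K/\delta}$ |

*Table 1: Minimax regret up to logarithms. Each entry is capped at $HK$.*

For $\epsilon\le1$, the geometric mean of the first entry and $HK$ is $(nd)^{3/4}H^{3/2}K^{3/4}/\sqrt\epsilon$. Up to logarithms, our bound is therefore smaller than that of Trivedi and Hemachandra by a factor of at least $H\sqrt{nd}$ for every $K$. For large $K$ the factor grows as $K^{1/4}$.

Their Theorems 5 and 6 state $(0,\delta)$ privacy together with a regret of order $K^{3/4}$ that depends only logarithmically on $\delta$. Under Definition 1, no protocol has both properties: at $\delta=1/K$, our Theorem 5 gives regret $cHK$.

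## 8 Related Work

Value-targeted regression is due to Jia et al. (2020). Zhou et al. (2021) established the non-private rate $dH^{3/2}\sqrt K$, with a matching upper bound for large $d$ and $K$. Under LDP, Liao et al. (2021) proved the single-agent $K^{3/4}$ bound and a lower bound of order $dH^{3/2}\sqrt K/(e^\epsilon(e^\epsilon-1))$. For $\epsilon\le1$, Theorem 6 raises the latter by $\sqrt{dH}$, up to a logarithm. Tabular MDPs are treated by Garcelon et al. (2021), Richard (2026) and the preprint arXiv:2612.20637. The last of these proves a lower bound of order $H^2S\sqrt K/\epsilon$ for a channel fixed in advance.

For locally private linear contextual bandits, Chen and Rakhlin (2025) obtained regret $\widetilde O(d^{3/2}\sqrt K/\epsilon)$ with adversarial contexts, using an inefficient algorithm. They also proved a lower bound of order $d\sqrt K/\epsilon$. Chen et al. (2025) gave an efficient method for stochastic contexts. Normalizing a preconditioned feature and learning the preconditioner iteratively are their ideas. Our step 4 is an online variant, arranged so that (3) is a martingale.

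Weights that decrease with uncertainty appear in He et al. (2022), Zhao et al. (2023) and, for joint privacy, Zhou (2026). Lemma 1 uses a total variance argument in the manner of Azar et al. (2017). The sign mechanism is a variant of the unbiased mechanisms of Duchi et al. (2018), built from the classical Riesz product.

Our information bound follows the score-based method of Barnes et al. (2020) and Acharya et al. (2023). The factor $\min\{\epsilon,\epsilon^2\}$ is known from private estimation (Duchi and Rogers, 2019). In non-private bandits, Jin (2026) hides an action correlated with the estimation error in an adaptive menu. We use the same idea and construct the hidden action with the coupling of Marton (1986).

## 9 Discussion

We have determined the regret of locally private linear mixture MARL, up to logarithms, jointly in dimension, horizon, number of episodes and privacy level. The result covers pure privacy, approximate privacy with small $\delta$, and $(0,\delta)$ privacy. Mechanisms with bounded output are optimal in each case.

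Some questions remain. For $1/(100K)<\delta<\rho/H$, a gap of at most $\sqrt{nd}$ is left. The same gap is left for small $\delta$ if the initial state is fixed, because Theorem 6 uses an adaptive adversary. Our hard instances have many actions, so smaller regret may be possible with few actions. Finally, we rely on a server broadcast and do not treat learning over a peer-to-peer network alone.

## References

Acharya, J., Canonne, C., Sun, Z., and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Barnes, L. P., Chen, W.-N., and Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*.

Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.

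Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Duchi, J., Jordan, M., and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*.

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Garcelon, E., Perchet, V., Pike-Burke, C., and Pirotta, M. (2021). Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*.

He, J., Zhou, D., Zhang, T., and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.

Jia, Z., Yang, L., Szepesvári, C., and Wang, M. (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

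Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.

Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

Trivedi, P. and Hemachandra, N. Local differential privacy preserving mechanisms for multi-agent reinforcement learning. Preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, H., He, J., Zhou, D., Zhang, T., and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. arXiv:2302.10371.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

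Zhou, X. (2026). A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

*A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning* (2026). arXiv:2612.20637.

## A Analysis of one episode (Proof of Lemma 1)

Condition on $\mathcal F_k$, assume $\mathcal E_k$, and drop the index $k$.

**Optimism.** At every $(s,a)$ we have
$$\langle x_h,\vartheta_h^\star\rangle=\bar r_h+\mathbb P_hV_{h+1}\in[0,H-h+1],\qquad |\langle x_h,\vartheta_h-\vartheta_h^\star\rangle|=|\langle u_h,z_h\rangle|\le\beta_h\|u_h\|.$$
Hence $Q_h\ge\bar r_h+\mathbb P_hV_{h+1}$, and backward induction gives $V_h\ge V_h^\star$. Along the trajectory, put $g_h=V_h(s_h)-\langle x_h,\vartheta_h^\star\rangle$. The same two facts give
$$0\le g_h\le2b_h,\qquad |V_h(s_h)-\langle x_h,\vartheta_h\rangle|\le\beta_h\|u_h\|.\tag{4}$$

The event $\{h\le\tau\}$ is determined by $s_1,\dots,s_h$. Since $b_h\le H$ and $|\Delta_h|\le H$, the definition of $\tau$ gives
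$$\sum_{h\le\tau}b_h\le2H,\qquad\sum_{h\le\tau}b_h^2\le2H^2,\qquad\sum_{h\le\tau}\Delta_h^2\le24H^2\ell.\tag{5}$$

**Part (a).** Write $\eta_h=r_h^i+\Delta_h+V_h(s_h)-\langle x_h,\vartheta_h\rangle$. By (4), $\omega_h|\eta_h|\le1+|\Delta_h|+b_h$. Then (5) gives
$$\Lambda^2\|v\|_F^2\le\sum_{h\le\tau}\big(4b_h^2+3+3\Delta_h^2\big)\le83H^2\ell\le\Lambda^2.$$

**Part (b).** By (a), the division has no effect. For $u_h\ne0$,
$$v_h\zeta_h=\mathbb 1\{h\le\tau\}\frac{\omega_h}{\Lambda}\frac{u_h}{\|u_h\|}\Big(r_h^i+V_{h+1}(s_{h+1})-\langle x_h,\vartheta_h^\star\rangle\Big).$$
Given $s_1,\dots,s_h$, the factors before the bracket are fixed. The bracket has mean zero, because $i$ is uniform and independent of the trajectory. Now apply (M1).

**Part (c).** We first show that the second stopping condition is rarely met. We have
$$\Delta_j^2=V_{j+1}(s_{j+1})^2-V_j(s_j)^2-2V_j(s_j)\Delta_j,\qquad \mathbb E[-\Delta_j\,|\,s_1,\dots,s_j]=\bar r_j+g_j\le1+2b_j.$$
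Telescoping and (5) give, for every $h$,
$$\mathbb E\Big[\sum_{h\le j\le\tau}\Delta_j^2\,\Big|\,s_1,\dots,s_h\Big]\le H^2+2H(H+4H)=11H^2.$$

Divide $1,\dots,\tau$ into consecutive runs, closing a run when its sum of $\Delta_j^2$ reaches $22H^2$. By Markov's inequality, each run closes with conditional probability at most $1/2$. Every run has sum below $23H^2$. So $\sum_{j\le\tau}\Delta_j^2\ge23H^2\ell$ requires $\ell$ closed runs, which has probability at most $2^{-\ell}\le1/K$.

Next, $(V_h-V_h^\pi)(s_h)=g_h+\mathbb P_h(V_{h+1}-V_{h+1}^\pi)(s_h,a_h)$. Optional stopping gives
$$(V_1-V_1^\pi)(s_1)=\mathbb E\Big[\sum_{h\le\tau}g_h+(V_{\tau+1}-V_{\tau+1}^\pi)(s_{\tau+1})\Big].$$
The last term is at most $H$, and it vanishes if $\tau=H$. If the first stopping condition is met, it is at most $\sum_{h\le\tau}b_h$. With optimism and (4), we obtain
$$(V_1^\star-V_1^\pi)(s_1)\le3\,\mathbb E\sum_{h\le\tau}b_h+H/K.$$
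Finally, (a) and (M1) give $\Lambda\operatorname{tr}\bar M_h=\mathbb E[\mathbb 1\{h\le\tau\}b_h]$. ∎

## B The confidence radii (Proofs of Lemmas 2 and 4)

Here and in Appendix C we use Lemma 9 from Appendix F. Each use fails with probability at most $2Ke^{-L}=\alpha/(4DH)$.

**Proof of Lemma 2.** By Lemma 1(b), the vectors $\xi_{k,h}=\mathbb 1_{\mathcal E_k}\tilde v_{k,h}\zeta_{k,h}$ are martingale differences. On $\mathcal E_k$ we have $\|\zeta_{k,h}\|\le\sqrt2$. So $\|\xi_{k,h}\|\le\sqrt2\|\tilde v_{k,h}\|$, and by (M3) each coordinate is at most $\sqrt{2D}\,\nu$ in absolute value.

Apply Lemma 9 to each of the $DH$ coordinates, and put $W_{k,h}=\sum_{j\le k}\|\tilde v_{j,h}\|^2$. With probability at least $1-\alpha/4$, for all $k$ and $h$,
$$\Big\|\sum_{j\le k}\xi_{j,h}\Big\|\le3\sqrt{2LW_{k,h}}+6D\nu L.$$
The event $\mathcal E_1$ holds because $\|z_{1,h}\|\le\sqrt D$. If $\mathcal E_k$ holds, then (3) gives
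$$\|z_{k+1,h}\|^2\le\big(7D\nu L+3\sqrt{2LW_{k,h}}\big)^2\le98(D\nu L)^2+36LW_{k,h}\le\beta_{k+1,h}^2.$$
So $\mathcal E_{k+1}$ holds, and induction completes the proof. ∎

**Proof of Lemma 4.** Let $Y_k=\sum_h\|\tilde v_{k,h}\|^2$, $W=\sum_kY_k$ and $G=HD^2\nu^2$. By (2) and (M2), $0\le Y_k\le G$ and $\mathbb E[Y_k|\mathcal F_k]\le\nu$. The square of the centred variable is therefore at most $G(Y_k+\nu)$. Lemma 9 gives
$$W\le K\nu+3\sqrt{LG(W+K\nu)}+4GL\le K\nu+\tfrac12(W+K\nu)+\tfrac{17}2GL.$$
Thus $W\le3K\nu+17GL$. By hypothesis $GL\le K\nu$, so
$$\sum_h\beta_{K+1,h}^2=100GL^2+36LW\le820LK\nu.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## C The determinant bound (Proof of Lemma 3)

Fix $h$, drop it from the notation, and put $E_k=M_k/\beta_k$. By (2), $\|E_k\|\le1/(10L)$.

The numbers $t_k=36L\|\tilde v_k\|^2/\beta_k^2$ lie in $[0,1]$. Therefore
$$\sum_kt_k\le2\sum_k\log(1+t_k)=2\log(\beta_{K+1}^2/\beta_1^2)\le2\log(1+K)\le2L,$$
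which gives
$$\sum_k\|E_k\|^2\le1/18.\tag{6}$$
From step 3, (M1), $u^\top U=x^\top$ and $\|x\|\le2H$, we also have
$$0\le\operatorname{tr}\bar M_k\le H/\Lambda\le1/10,\qquad\|\bar M_kU_k\|_F/\beta_k\le2H/\Lambda\le1.\tag{7}$$
These bounds hold whether or not $\mathcal E_k$ occurs.

**Upper bound on the determinant.** Let $\Phi_k=\|U_k\|_F^2+K^2$ and $\varrho_k=\operatorname{tr}(U_k^\top E_kU_k)/\Phi_k$. Then
$$\Phi_{k+1}\le\Phi_k(1+2\varrho_k+\|E_k\|^2),\qquad|\varrho_k|\le\|E_k\|.$$
By (7), $|\mathbb E[\varrho_k|\mathcal F_k]|\le\|U_k\|_F/\Phi_k\le1/(2K)$. The centred $\varrho_k$ are bounded by $1/(5L)$, and by (6) their squares sum to at most $1$.

Lemma 9 gives $\sum_k\varrho_k\le\frac12+3\sqrt L+\frac45$. Since $L\ge2$,
$$\log\Phi_{K+1}\le\log(D+K^2)+6\sqrt L+3\le8L.$$
Hence $\log|\det U_{K+1}|\le D\log\|U_{K+1}\|_F\le4DL$.

**Lower bound on the determinant.** For complex $|t|\le1/2$ we have $|\log(1+t)-t|\le|t|^2$. Applied to the eigenvalues of $E_k$, this gives
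$$\log|\det(\mathbf I+E_k)|\ge\operatorname{tr}E_k-D\|E_k\|^2.$$
Summing over $k$ yields $\sum_k\operatorname{tr}E_k\le4DL+D/18$.

Put $a_k=\operatorname{tr}\bar M_k/\beta_k\in[0,1/(100L)]$ and $S=\sum_ka_k$. The martingale differences $\operatorname{tr}E_k-a_k$ are bounded by $D/(5L)$. Their squares sum to at most $D^2/9+S/(50L)$. Lemma 9 gives
$$S\le4DL+D+D\sqrt L+\tfrac12\sqrt S,$$
and therefore $S\le8DL$.

The claim follows because $\beta_k\le\beta_{K+1}$. In total, Lemma 9 was used $2H$ times. ∎

## D Privacy and noise level of the sign mechanism (Proof of Theorem 2)

**Privacy.** The law of $g^j$ does not depend on $v$. Given $g^j$, each value of $B_j$ has probability in $[\frac{1-t}2,\frac{1+t}2]$. Since $\frac{1+t}{1-t}=e^{\epsilon/q}$, the likelihood ratio of all $q$ pairs under two inputs is at most $e^\epsilon$.

**(M1).** Expanding the product gives $\mathbb E[g_lf_v(g)]=e^{-1/2}v_l$. Hence $\mathbb E\tilde v=v$.

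**(M3).** We have $\tanh x\ge0.9x$ on $[0,1/2]$. This gives $t\ge\min\{\epsilon,1\}/5$ and $qt^2\ge\rho/10$. Every row of the output thus has norm at most $9\sqrt{D+1}/\min\{\epsilon,1\}$. This is at most $\sqrt D\,\nu$ once $C_0\ge13$.

**(M2).** Let $\varepsilon_j$ be independent uniform signs. Symmetrization gives
$$\mathbb E\|\tilde v_h-v_h\|^2\le\frac{4e}{q^2t^2}\,\mathbb E\Big\|\sum_j\varepsilon_jB_jg_h^j\Big\|^2.$$
The matrices $\varepsilon_jB_jg_h^j$ are independent uniform sign matrices. By Lemma 11, the last expectation is at most $CqD$. Therefore
$$\mathbb E\sum_h\|\tilde v_h\|^2\le2+CDH/(qt^2)\le C_0(1+DH/\rho).\qquad∎$$

## E Proofs of the lower bounds

The notation of this appendix is independent of Algorithm 1. We write $\mathrm I$ for mutual information, in nats.

### E.1 The family of MDPs

Put $d_0=nd-1$, $m=\lfloor H/2\rfloor$ and $N=d_0m$, so that $ndH/6\le N\le ndH$. A point $x\in\{\pm1\}^N$ has blocks $x_1,\dots,x_m\in\{\pm1\}^{d_0}$. Fix an integer $A$ and a number $\lambda>0$ with
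$$\gamma:=\lambda d_0\sqrt m\le1/4.$$
The MDPs are indexed by $\sigma\in\{\pm1\}^N$. We set $\sigma_h=0$ for $h>m$. Agent 1 has actions $1,\dots,A$, and the other agents' actions have no effect.

A state is either a *menu* $\mathbf x=(x^1,\dots,x^A)$ of points of the cube, or a tuple $(x,y_1,\dots,y_t)$ with $1\le t\le m$ and $y_j=\pm1$. The dynamics are as follows.

- From a menu, action $J$ leads to $(x^J,y_1)$.
- From a tuple with fewer than $m$ signs, any action appends one sign.
- In both cases, at stage $h$ the new sign $y_t$ has mean $\lambda\langle x_t,\sigma_h\rangle$.
- Tuples with $m$ signs are absorbing and pay every agent $\frac12\big(1+\sin(m^{-1/2}\sum_ty_t)\big)$. All other rewards are $0$.

To check Assumption 1, take $\theta_h^\star=(1,\lambda\sqrt{d_0}\,\sigma_h)$, which has norm at most $\sqrt2$. Give the transition that appends $y_t$ the feature $\frac12(1,y_tx_t/\sqrt{d_0})$. Give an absorbing loop the feature $(1,0)$, and all other transitions the feature $0$. If the two successors have values $V^+$ and $V^-$, then $\|\phi_V\|^2=\frac12((V^+)^2+(V^-)^2)\le H^2$.

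Every episode starts at a menu. Given $(\mathbf x,J)$, the signs $y_h$ are then independent, with means
$$\mu_h=\lambda\langle x_h^J,\sigma_h\rangle\in[-\tfrac14,\tfrac14].$$
The rest of the record is generated from $X=(\mathbf x,J,y)$ by a kernel that does not involve $\sigma$. We may therefore regard each $\mathcal M_k$ as an $(\epsilon,\delta)$-LDP channel with input $X$.

Let $F_\sigma(x)$ be the value of selecting the point $x$.

**Lemma 5.** There is $\Gamma\ge H\gamma/8$ such that, for all $x,x',\sigma$,
$$F_\sigma(x)-F_\sigma(x')\ge\Gamma\big(\langle x-x',\sigma\rangle/N-1/16\big).$$

*Proof.* Put $a=m^{-1/2}$ and $\gamma'=\lambda N\tan a$. Since $a\le\tan a\le1.56a$, we have $\gamma\le\gamma'\le0.39$. By independence,
$$\mathbb E\sin\Big(a\sum_hy_h\Big)=\cos^m(a)\operatorname{Im}\prod_h(1+\mathrm i\mu_h\tan a).$$
The linear term of the imaginary part is $\gamma'\langle x,\sigma\rangle/N$. The remaining terms total at most $\sinh\gamma'-\gamma'\le\gamma'/32$ in absolute value. Take $\Gamma=\frac12(H-m)\gamma'\cos^m(a)$, and note that $\cos^m(a)\ge(1-\frac1{2m})^m\ge\frac12$. ∎

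### E.2 Information carried by the messages

**Lemma 6.** Let $X$ take finitely many values, and let $\xi=\xi(X)$ be a centred random vector with $\|\xi\|\le G$. Suppose $\mathbb Ee^{t\langle w,\xi\rangle}\le Be^{t^2s^2/2}$ for all unit $w$ and all $t\ge0$, where $B\ge1$. If $Z$ is the output of an $(\epsilon,\delta)$-LDP channel on $X$, then
$$\mathbb E\big\|\mathbb E[\xi|Z]\big\|^2\le C\big(s^2\rho\log(2B)+G^2\delta\big).$$

*Proof.* Let $l(X,\cdot)$ be the density of $\mathcal M(\cdot|X)$ with respect to the law of $Z$. Then $\mathbb E[\xi|Z=z]=\mathbb E_X[\xi\,l(X,z)]$ and $\mathbb E_Xl(X,z)=1$. Let $l_0$ be $l$ clipped to $[e^{-\epsilon},e^\epsilon]$.

Put $r(z)=\mathbb E_X|l-l_0|\le\mathbb E_X|l-1|\le2$. The law of $Z$ is a mixture of the laws $\mathcal M(\cdot|X')$. By privacy, for each $X$, both $(l-e^\epsilon)_+$ and $(e^{-\epsilon}-l)_+$ have integral at most $\delta$ under that law. So $\mathbb Er(Z)\le2\delta$, and
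$$\mathbb E_Z\big\|\mathbb E_X[\xi(l-l_0)]\big\|^2\le G^2\,\mathbb Er(Z)^2\le4G^2\delta.$$

It remains to show that $\mathbb E_X[Wl_0]\le Cs\sqrt{\rho\log(2B)}$ for each fixed $z$ and each $W=\langle w,\xi\rangle$ with $\|w\|=1$. Chernoff's bound gives $\mathbb P(W>u)\le Be^{-u^2/(2s^2)}$. Hence, for $a\ge0$,
$$\mathbb E(W-a)_+\le2sBe^{-a^2/(2s^2)}.$$

If $\epsilon\le1$, then $|l_0-1|\le2\epsilon$. Since $W$ is centred,
$$\mathbb E[Wl_0]\le2\epsilon\,\mathbb E|W|=4\epsilon\,\mathbb EW_+\le4\epsilon s\big(\sqrt{2\log B}+2\big).$$

If $\epsilon>1$, take $a=s\sqrt{2(\epsilon+\log B)}$. Since $\mathbb E_Xl_0\le2$,
$$\mathbb E[Wl_0]\le2a+e^\epsilon\,\mathbb E(W-a)_+\le2a+2s.\qquad∎$$

From now on $\sigma$ is uniform. We consider two environments whose menus do not depend on $\sigma$.

- **(F)** $A=2^N$, and every episode starts from one fixed menu that lists the whole cube.
- **(R)** Every episode starts from a fresh, uniformly random menu.

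The transcript $\mathcal T_k$ consists of the policies and channels of episodes $1,\dots,k$ and the messages $Z_1,\dots,Z_{k-1}$. Given $(\mathcal T_k,Z_k)$, the law of the next publication depends on neither $\sigma$ nor the environment.

**Lemma 7.** For every $k\le K$,
$$\mathrm I(\sigma;\mathcal T_k)\le CK\lambda^2N\kappa_0\ \text{ in (F)},\qquad \mathrm I(\sigma;\mathcal T_k)\le CK\lambda^2N\kappa\log(2A)\ \text{ in (R)}.$$

*Proof.* Let $P_\sigma$ be the law of the transcript. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ replaced by $0$, which still defines an MDP. In the next display, $\sigma_i$ denotes a single coordinate. Since the coordinates are independent,
$$\mathrm I(\sigma;\mathcal T_k)\le\sum_{i=1}^N\mathrm I(\sigma_i;\mathcal T_k\,|\,\sigma_{-i})\le\mathbb E_\sigma\sum_{i=1}^N\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}}).$$
By the chain rule, it suffices to bound the contribution of one message, given $\sigma$ and the earlier transcript.

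Define $\xi\in\mathbb R^N$ to have blocks $\lambda\tilde y_hx_h^J$, where $\tilde y_h=y_h/(1+y_h\mu_h)$. Given $(\mathbf x,J)$, the $\tilde y_h$ are independent, centred and bounded by $4/3$. So $\xi$ is centred, its coordinates are bounded by $1/3$, and $\|\xi\|^2\le2\lambda^2N$.

The likelihood ratio of $X$ under $\sigma^{(i)}$ against $\sigma$ is $1-\sigma_i\xi_i$. That of $Z$ is therefore $1-\sigma_i\mathbb E[\xi_i|Z]$. For $|t|\le1/2$ we have $-\log(1-t)\le t+t^2$. Summed over $i$, one message thus contributes at most
$$\mathbb E\|\mathbb E[\xi|Z]\|^2\le2\lambda^2N.$$

To sharpen this, let $w$ be a unit vector with blocks $w_h$. Convexity gives
$$\mathbb E\big[e^{t\langle w,\xi\rangle}\,\big|\,\mathbf x,J\big]\le\prod_h\cosh\big(2t\lambda\langle w_h,x_h^J\rangle\big).$$
In (F), the right side is at most $e^{2t^2\lambda^2d_0}$. In (R), bound it by the sum of the same expression over all $A$ menu entries. That sum has mean at most $Ae^{2t^2\lambda^2}$.

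By Lemma 6, the contribution is at most $C\lambda^2(d_0\rho+N\delta)$ in (F), and at most $C\lambda^2(\rho\log(2A)+N\delta)$ in (R). Take the minimum with $2\lambda^2N$ and sum over the episodes. ∎

Let $\kappa'=\kappa_0$ in (F), and $\kappa'=\kappa\log(2A)$ in (R). Choose
$$\lambda=\min\big\{1/(4d_0\sqrt m),\ c_1/\sqrt{K\kappa'}\big\},$$
where the absolute constant $c_1$ is small enough that $\mathrm I(\sigma;\mathcal T_k)\le N/512$. Lemma 5 then gives
$$K\Gamma\ge c\,\mathcal R(\kappa').\tag{8}$$

For each transcript, couple the posterior of $\sigma$ with a uniform point $x^\star$ so as to minimize the expected Hamming distance. Call this coupling $\Pi_k$. To make the choice measurable, take the minimizer of least Euclidean norm.

The mean divergence of the posterior from the uniform law is $\mathrm I(\sigma;\mathcal T_k)$. Lemma 10 and Jensen's inequality bound the mean Hamming distance by $N/32$. Since $\mathbb E[x^\star|\mathcal T_k]=0$, it follows that
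$$\mathbb E\langle x^\star,\sigma\rangle\ge\tfrac{15}{16}N,\qquad\mathbb E\big\|\mathbb E[\sigma|\mathcal T_k]\big\|_1\le\mathbb E\|\sigma-x^\star\|_1\le\tfrac1{16}N.\tag{9}$$

### E.3 Fixed initial state (Theorem 5)

In (F), the selected point $x^J$ is independent of $\sigma$ given $\mathcal T_k$. By (9), $\mathbb E\langle x^J,\sigma\rangle\le N/16$. The menu contains $\sigma$ itself, so Lemma 5 gives expected regret at least $\frac78\Gamma$ in every episode. By (8), the regret averaged over $\sigma$ is at least $c\,\mathcal R(\kappa_0)$. Some $\sigma$ attains at least this average. ∎

### E.4 Adversarial initial states (Theorem 6)

If $\epsilon>ndH$, then $\kappa=\kappa_0=1$ and Theorem 5 suffices. Assume $\epsilon\le ndH$, and set
$$A=\lceil2(\epsilon+3N)(100K)^4\rceil .$$
Then $\log(2A)\le C\log(ndHK)$. Posteriors and the couplings $\Pi_k$ are always computed as in (R), as functions of the transcript.

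**The adversary.** In episode $k$ it draws $x^\star\sim\Pi_k(\cdot|\sigma)$ and places it at a uniformly random position $j^\star$ of the menu. The other entries are independent uniform points. We call such a menu *planted*.

Fix a transcript, and suppose $\sigma$ is drawn from its posterior in (R). The joint law of a planted menu and $\sigma$ then has a second description:
$$\mathbf x\text{ is uniform},\qquad j^\star\text{ is uniform and independent of }\mathbf x,\qquad\sigma\sim\Pi_k(\cdot|x^{j^\star}).\tag{10}$$

**Lemma 8.** Fix $\mathcal T_k$, draw $\sigma$ from its posterior in (R), and run episode $k$. The laws of $(\sigma,Z_k)$ under a planted menu and under an independent uniform menu are within total variation distance $3/(100K)$.

*Proof.* **Step 1: removing $\delta$.** Fix an input $X_0$. Replace $\mathcal M_k(\cdot|X)$ by the minimum of the measures $\mathcal M_k(\cdot|X)$ and $e^\epsilon\mathcal M_k(\cdot|X_0)$. Send the missing mass, which is at most $\delta$, to a new symbol $\perp$. This changes each of the two laws by at most $\delta$.

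Every output law now has density at most $2e^\epsilon$ with respect to the equal mixture of $\mathcal M_k(\cdot|X_0)$ and the point mass at $\perp$. Hence $\mathrm I(X;Z)\le\epsilon+\log2$ for every input distribution.

**Step 2: fair signs.** Modify both experiments by drawing $y$ uniformly and independently, and let $O=(x^J,y,Z)$. Then $O$ is generated from $\mathbf x$ by a kernel that involves neither $\sigma$ nor $j^\star$.

Let $P_1$ and $P_0$ be the laws of $(\sigma,O)$ under the planted and the independent menu. By (10), $P_0$ is the product of the marginals of $P_1$. Since the menu entries are independent,
$$\mathrm{KL}(P_1\|P_0)=\mathrm I(\sigma;O)\le\mathrm I(j^\star,x^{j^\star};O)=\frac1A\sum_j\mathrm I(x^j;O)\le\frac{\mathrm I(\mathbf x;O)}A.$$
Moreover,
$$\mathrm I(\mathbf x;O)\le\mathrm I(\mathbf x;Z)+(N+m)\log2\le\epsilon+3N.$$
Pinsker's inequality gives $\int|dP_1-dP_0|\le\sqrt{2(\epsilon+3N)/A}\le(100K)^{-2}$.

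**Step 3: restoring the signs.** In both experiments, the correct law of $y$ is recovered by multiplying by $\mathcal L=\prod_h(1+y_h\mu_h)$, which is a function of $(\sigma,O)$. Under both $P_0$ and $P_1$,
$$\mathbb E\mathcal L^2\le(1+\lambda^2d_0^2)^m\le e^{\gamma^2}\le2.$$
By the Cauchy–Schwarz inequality,
$$\tfrac12\int\mathcal L\,|dP_1-dP_0|\le\Big(\int|dP_1-dP_0|\Big)^{1/2}\le\frac1{100K}.$$
Adding $2\delta\le2/(100K)$ from Step 1 proves the lemma. ∎

By Lemma 8, the triangle inequality and induction on $k$, the law of $(\sigma,\mathcal T_k)$ under the adversary is within total variation distance $3/100\le1/32$ of its law in (R).

Let $Y=\langle x^{j^\star}-x^J,\sigma\rangle/N\in[-2,2]$ in episode $k$. First consider the experiment in which the earlier episodes follow (R) and episode $k$ has a planted menu. Put $g(x)=\mathbb E_{\Pi_k}[\sigma|x^\star=x]\in[-1,1]^N$. By (10),
$$\mathbb E[\sigma\,|\,\mathcal T_k,\mathbf x,J]=\frac1A\sum_jg(x^j).$$
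Given $\mathcal T_k$, this is an average of $A$ independent vectors with mean $\mathbb E[\sigma|\mathcal T_k]$. So (9) gives
$$\mathbb E\langle x^J,\sigma\rangle\le\mathbb E\Big\|\frac1A\sum_jg(x^j)\Big\|_1\le\frac N{16}+\frac N{\sqrt A}\le\frac N8.$$
Using (9) again, $\mathbb EY\ge13/16$ in this experiment.

Under the adversary, it follows that $\mathbb EY\ge13/16-4/32=11/16$. The planted entry is available to the optimal policy. So Lemma 5 gives expected regret at least $\frac58\Gamma$ in every episode. Now apply (8), and choose a $\sigma$ that attains at least the average. ∎

## F Some useful results

**Lemma 9.** Let $X_1,\dots,X_K$ be martingale differences with $|X_k|\le G$, and let $L\ge1$. With probability at least $1-2Ke^{-L}$, for all $k\le K$,
$$\Big|\sum_{j\le k}X_j\Big|\le3\Big(L\sum_{j\le k}X_j^2\Big)^{1/2}+4GL.$$

*Proof.* This is a standard exponential martingale argument. For $\lambda\in\{2^{-i}/G:1\le i\le K\}$, the products $\prod_{j\le k}(1\pm\lambda X_j)$ are nonnegative martingales with mean one. Put $W=\sum_{j\le k}X_j^2$.

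Use Ville's inequality, a union bound, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. With the stated probability,
$$\Big|\sum_{j\le k}X_j\Big|\le\lambda W+L/\lambda$$
for all $k$ and all such $\lambda$.

If $W\le4G^2L$, take $\lambda=1/(2G)$. Otherwise $\lambda^\star=\sqrt{L/W}$ lies in $[2^{-K}/G,1/(2G))$, and we take the grid point in $(\lambda^\star/2,\lambda^\star]$. ∎

**Lemma 10 (Marton, 1986).** Every distribution $P$ on $\{\pm1\}^N$ has a coupling with the uniform distribution $P_u$ whose expected Hamming distance is at most $\sqrt{N\,\mathrm{KL}(P\|P_u)/2}$.

**Lemma 11 (Vershynin, 2018, Theorem 4.4.5).** Let $W$ be an $a\times b$ matrix with independent centred entries of sub-Gaussian norm at most $s$. For every $t>0$, $\|W\|\le Cs(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. Consequently, $\mathbb E\|W\|^2\le Cs^2(a+b)$.
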